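# Expected Size of the Complete Pareto Front of the Minimal Length Maximal Capacity Shortest Path Problem with Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pareto optimal paths of the minimal length maximal capacity problem form $K$ classes of equivalent paths. In a network with $n$ vertices and $m$ edges, the general bound on $K$ is $m$. We ask how large $K$ is when the lengths are arbitrary but the capacities are random, for directed networks with positive lengths and no parallel edges.

For independent and identically distributed capacities we prove $\mathbb E K=O(n)$, which is optimal. For independent capacities with densities on $[0,1]$ bounded by $\phi$ we prove $\mathbb E K=O(m^{1/3}(n\phi)^{2/3}\log^2 n)$. In terms of $n$ and $\phi$, the resulting order $n^{4/3}\phi^{2/3}$ is optimal up to logarithmic factors for $3\le\phi\le n$. Both results follow from bounds on the number of edges of a shortest path in a random subnetwork.

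**Keywords:** biobjective shortest path problem, Pareto front, bottleneck objective, smoothed analysis

## 1 Introduction

A short route through a network often has a small capacity, and the reasonable compromises between the two criteria form the Pareto front. This problem goes back to Hansen [2] and also appears as the problem of shortest paths for all flows [3]. Laskov and Marinov [1] describe its complete front by one digraph for each of the $K$ classes of equivalent Pareto optimal paths, spending $O(n\log n+m)$ time per class.

Thus $K$ governs both the size of their description and the time needed to find it. Different classes have different capacities, so $K\le m$. The experiments in [1] give much smaller values, such as $K=18$ for $n=50$ and $m=1193$. Small fronts have also been observed for other biobjective path problems [4].

The usual explanation of such observations is smoothed analysis. Suppose that a problem has $m$ binary variables, one arbitrary objective, and one *linear* objective with independent coefficients of density at most $\phi$. Then the expected size of its front is $O(m^2\phi)$ [5, 6, 7]. For our problem this is weaker than $K\le m$, and it does not cover a perturbed bottleneck objective. Peres et al. [8] study how shortest paths change under random updates, but they assume a complete graph with random lengths.

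The goal of this paper is to determine how many classes arbitrary lengths can force when only the capacities are random. I have not found this question in the literature. The best bounds I know come from applying backwards analysis [9, 10] and the fact that a path has fewer than $n$ edges. For directed networks without parallel edges, we improve them as follows.

| Capacities | Backwards analysis | Upper bound here | Lower bound here |
|---|---|---|---|
| independent, identically distributed | $O(n\log n)$ | $O(n)$ | $(n-1)/3$ |
| independent, densities at most $\phi$ on $[0,1]$ | $O(n^{3/2}\phi^{1/2})$ | $O(n^{4/3}\phi^{2/3}\log^2n)$ | $\Omega(n^{4/3}\phi^{2/3}/\log n)$ for $3\le\phi\le n$ |

The improvement comes from showing that, whatever the lengths, a shortest path uses few unlikely edges. The proofs borrow two ideas. One is the bound on pivotal variables of O'Donnell and Servedio [11], which is related to an argument of Aizenman, Kesten and Newman [12]. The other is Menshikov's idea of restarting an exploration at a pivotal edge (see [13]).

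Section 2 formulates the problem and two helper problems. Section 3 solves the helper problems, derives the bounds on $K$ and gives the matching examples. Section 4 concludes.

## 2 Problem formulation

### 2.1 Basic notations and definitions

A network $N=(V,E,f,g)$ has vertices $V=\{1,\dots,n\}$, $n\ge2$, and $m$ directed edges $E\subseteq V^2$. In particular, there are no parallel edges. An edge $e$ has length $f(e)>0$ and capacity $g(e)$. The length of a path is the sum of its edge lengths, and its capacity is its smallest edge capacity.

A $(1,n)$-path is *Pareto optimal* if no other $(1,n)$-path is at least as good in both criteria and better in one. Paths with equal length and equal capacity are *equivalent*, and $K$ is the number of classes of Pareto optimal paths. All implied constants are absolute, and $\log$ has base 2.

**Definition 1** The capacities are *i.i.d.* if they are independent with a common distribution. They are *$\phi$-perturbed* if they are independent and each has a density on $[0,1]$ bounded by $\phi$. In both cases $V$, $E$ and $f$ are fixed before the capacities are drawn.

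A *random subnetwork* $\omega\subseteq E$ contains each edge $e$ independently with probability $p_e$. Its edges are called *present*. We write $\omega_p$ when all $p_e=p$.

The lengths are *generic* if different subsets of $E$ have different total lengths. We assume this except in Lemma 1 and Section 3.4.

In $\omega$, let $\delta(w)$ be the distance from $1$ to $w$, let $\delta'(w)$ be the distance from $w$ to $n$, and let $D=\delta(n)$. Let $\alpha=\alpha(\omega)$ be the shortest $(1,n)$-path, empty if there is none, and let $|\alpha|$ be its number of edges. For $e\in\alpha$ put $\Delta(e)=D(\omega-e)-D(\omega)\in(0,\infty]$. Every vertex $z$ that follows $e$ on $\alpha$ satisfies

$$\delta_{\omega-e}(z)\ge\delta(z)+\Delta(e),\tag{1}$$

because the part of $\alpha$ after $z$ avoids $e$.

**Definition 2** The finite numbers $\delta(w)$ are the *forward points*, and the finite numbers $D-\delta'(w)$ are the *backward points*. For $e=(u,v)\in\alpha$,

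- $A(e)$ is the number of forward points in $[\delta(u),\delta(v)+\Delta(e)]$;
- $B(e)$ is the number of backward points in $[\delta(u)-\Delta(e),\delta(v)]$.

*Reversal* means reversing all edges and exchanging $1$ with $n$. It reflects the points and exchanges $A$ with $B$.

**Definition 3** The *arrival time* of an edge $(u,w)\in E$, present or not, is $\delta(u)+f(u,w)$. *Dijkstra's search* starts with only vertex $1$ reached. Among the uninspected edges from a reached vertex to an unreached one, it repeatedly inspects the edge with the smallest arrival time. If that edge is present, its head is reached.

The search reaches the vertices in order of $\delta$. The *rank* of a vertex is its place in this order. The present inspected edges form the shortest path tree.

### 2.2 The expected Pareto front problem

**Problem 1 (Expected number of classes)** Determine the largest possible value of $\mathbb EK$ for i.i.d. capacities and for $\phi$-perturbed capacities.

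The edges whose capacity exceeds a threshold form a random subnetwork. This leads to two helper problems.

**Problem 2 (Equal probabilities)** Bound $\mathbb E|\alpha(\omega_p)|$ in terms of $n$ and $p$.

**Problem 3 (Rare edges)** For arbitrary probabilities, bound the expected number of edges of $\alpha$ with $q/2<p_e\le q$.

## 3 The proposed bounds

### 3.1 Insertion and inspection of edges

Insert the edges one at a time in order of nonincreasing capacity, breaking ties at random. Let $K'$ be the number of insertions that decrease $D$.

**Lemma 1** *We have $K\le K'$, with equality when the capacities are distinct. Suppose that the $(1,n)$-paths have distinct lengths. Then, for i.i.d. capacities,*

$$\mathbb EK'=\int_0^1\sum_e\Pr[e\in\alpha(\omega_p+e)]\,dp=\int_0^1\mathbb E|\alpha(\omega_p)|\,\frac{dp}p.\tag{2}$$

*For independent capacities with densities $\psi_e$ on $[0,1]$, and with $\omega^c=\{e:g(e)>c\}$,*

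$$\mathbb EK'=\int_0^1\sum_e\psi_e(c)\Pr[e\in\alpha(\omega^c+e)]\,dc.\tag{3}$$

*Proof* A class of capacity $c$ exists exactly when $D$ is smaller in $\{g\ge c\}$ than in $\{g>c\}$, and it is then unique. This proves the first statement.

When path lengths are distinct, inserting $e$ decreases $D$ exactly when $e$ lies on the new shortest path. Conditioning on $g(e)$ gives (3). For i.i.d. capacities the insertion order is uniformly random, so we may insert the edges at independent uniform times in $[0,1]$. Conditioning on the time of $e$ gives the first equality in (2). The second follows from

$$\Pr[e\in\alpha(\omega)]=p_e\Pr[e\in\alpha(\omega+e)].\tag{4}$$

□

A sufficiently small change of the lengths preserves all strict inequalities between path lengths, and hence every insertion counted by $K'$. So generic lengths suffice for upper bounds.

Next, consider any search that inspects each edge at most once and *selects* some of the inspected edges. Which edge comes next, and whether it is selected, must be determined by the earlier answers. Let $I_e$ indicate that $e$ is selected, and put

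$$Z=\sum_eI_e\,(\mathbf 1_{e\in\omega}-p_e),\qquad \nabla_eF(\omega)=F(\omega)-F(\omega-e).$$

The following lemma is the argument of [11], restricted to the selected edges. The function $F$ need not be determined by the search.

**Lemma 2** *Every real function $F$ of $\omega$ satisfies*

$$\mathbb E[ZF]=\mathbb E\sum_{e\in\omega}I_e(1-p_e)\nabla_eF.\tag{5}$$

*If all $p_e=p\le1/2$ and at most $b$ selected edges are ever present, then*

$$\mathbb E\sum_{e\in\omega}I_e\nabla_eF\le\sqrt{2b}\,\max|F|.\tag{6}$$

*Proof* The indicator $I_e$ does not depend on the state of $e$. Conditioning on all other edges gives (5) term by term. In the order of inspection, $Z$ is a sum of martingale differences, so

$$\mathbb EZ^2=p(1-p)\,\mathbb E\sum_eI_e=(1-p)\,\mathbb E\sum_{e\in\omega}I_e\le(1-p)b.$$

The Cauchy–Schwarz inequality now gives (6). □

Call $e=(u,v)$ *improving* for $\omega$ if $\delta(u)+f(e)+\delta'(v)<D$. Equivalently, $e\notin\omega$ and $e\in\alpha(\omega+e)$. For an improving edge we evaluate $A(e)$ and $B(e)$ in $\omega+e$. The map $(\omega,e)\mapsto(\omega+e,e)$ is a bijection from improving edges to shortest path edges. When $p_e<1$, it multiplies probabilities by $p_e/(1-p_e)$.

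**Lemma 3** *For every $\omega$ and $k\ge0$, at most $k$ improving edges with a given head have $A(e)\le k$. Consequently, for $q\le1/2$, the expected number of edges $e\in\alpha$ with $p_e\le q$ and $A(e)\le k$ is at most $2qnk$. The same holds for tails and $B$.*

*Proof* Among the improving edges with head $v$ and $A\le k$, choose $e=(u,v)$ with the smallest $\delta(u)$. The tail $u'$ of any of these edges satisfies

$$\delta(u)\le\delta_{\omega+e}(u')\le\delta(u')<D-\delta'(v)=\delta_{\omega+e}(v)+\Delta(e).$$

So $u'$ contributes to $A(e)$. The tails are distinct, because there are no parallel edges. Hence there are at most $A(e)\le k$ of them. The bijection above gives the expectation bound, and reversal gives the last statement. □

### 3.2 Shortest paths for equal probabilities

Let all $p_e=p\le1/2$. Write the forward points as $t_1<t_2<\cdots$, and let $\nu(T)$ be the number of them that are at most $T$.

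Fix an integer $b\ge1$. For a positive multiple $i$ of $b$, *block $i$* consists of the tree edges whose heads have ranks $i+1,\dots,i+b$. When the search reaches its $i$-th vertex, we choose a *deadline* $T_i\ge t_i$ by any fixed rule that uses only the answers so far. Put $S_i=\nu(T_i)-i$.

Deleting an edge $e$ of block $i$ does not change $T_j$ for $j\le i$. Let $\lambda(e)\le S_i$ be the number of vertices that have distance at most $T_i$ in $\omega$ but not in $\omega-e$.

**Lemma 4** *For every rule of choosing the deadlines,*

$$\mathbb E\sum_{i:\,S_i\ge2b}\ \sum_{e\in\text{block }i}\frac{\lambda(e)}{S_i}=O(nb^{-1/3}).$$

*Proof* If the order of magnitude of $S_i$ were known in advance, (6) would apply directly. We read it off a random sample of earlier deadlines.

Let $\sigma$ range over the numbers $b,2b,4b,\dots$ not exceeding $n$. For each $\sigma$, make each positive multiple of $b$ a *$\sigma$-reference* with probability $\pi_\sigma=\min\{1,b\sigma^{-3/4}\}$, independently of everything else. Given $i$ and $\sigma$, put $a=\sigma\lfloor i/\sigma\rfloor$. Call $i$ *$\sigma$-central* if

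$$a+2\sigma\le\nu(T_i)<a+5\sigma.$$

This holds in particular when $2\sigma\le S_i<4\sigma$.

Among the $\sigma$-references $j\in[a,i]$, let $j^+$ have the smallest deadline that is at least $T_i$. Let $j^-$ have the largest deadline that is at most $T_i$. Put $\chi^\pm=1$ if $j^\pm$ exists and is $\sigma$-central, and $\chi^\pm=0$ otherwise. Define

$$F_{i,\sigma}=\frac{\chi^+S_i-\chi^-\max\{0,\,a+5\sigma-\nu(T_i)\}}{\sigma},\qquad F_i=\sum_\sigma F_{i,\sigma},$$

with value $0$ if fewer than $i$ vertices are reached. We estimate three quantities.

*Step 1: the functions $F_i$.* If $\chi^+=1$, then $S_i<5\sigma$, so the positive terms sum to at most 10. A negative term is at most 3 in absolute value. It can occur only if $\sigma<S_i<5\sigma$, which allows at most three values of $\sigma$. Hence $|F_i|\le10$ and $-3\le F_{i,\sigma}\le5$.

Select the edges inspected while the number of reached vertices lies in $[i,i+b)$. Applying (6) and summing over $i$ gives

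$$\mathbb E\sum_i\sum_{e\in\text{block }i}\nabla_eF_i=O(n/\sqrt b).$$

*Step 2: unstable pairs.* For $e$ in block $i$, call $(e,\sigma)$ *unstable* if deleting $e$ changes the $\sigma$-centrality of some $\sigma$-reference $j\in[a,i]$.

Fix $j$, and select the edges inspected while the number of reached vertices lies in $[j,a+\sigma)$. Centrality of $j$ is the difference of the indicators of $\nu(T_j)\ge a+2\sigma$ and $\nu(T_j)\ge a+5\sigma$. Both have $\nabla_e\ge0$ on the selected edges. By (6), on average at most $2\sqrt{2\sigma}$ of these edges change the centrality of $j$. The expected number of unstable pairs is therefore at most

$$\sum_\sigma\frac nb\,\pi_\sigma\,2\sqrt{2\sigma}=O\Big(n\sum_\sigma\min\{\sqrt\sigma/b,\ \sigma^{-1/4}\}\Big)=O(nb^{-1/3}).$$

*Step 3: uncovered blocks.* Call $i$ *$\sigma$-uncovered* if it is $\sigma$-central and $\chi^+=\chi^-=0$. Since $\nu$ is monotone, $[a,i]$ then contains no $\sigma$-central $\sigma$-reference.

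Given $\omega$, $\sigma$ and $a$, the expected number of such indices is at most $(1-\pi_\sigma)/\pi_\sigma$. There are at most $2n/\sigma$ values of $a$. So the expected number of edges in uncovered blocks, summed over $\sigma$, is at most

$$\sum_{\sigma>b^{4/3}}\frac{2n}\sigma\cdot\frac b{\pi_\sigma}=O(nb^{-1/3}).$$

Now let $e$ belong to block $i$. If $(e,\sigma)$ is unstable, then $\nabla_eF_{i,\sigma}\ge-8$. Otherwise deleting $e$ preserves $\chi^\pm$, so $\nabla_eF_{i,\sigma}\ge0$. If in addition $2\sigma\le S_i<4\sigma$ and $i$ is not $\sigma$-uncovered, then $\nabla_eF_{i,\sigma}\ge\lambda(e)/\sigma\ge\lambda(e)/S_i$. Thus

$$\mathbf 1_{S_i\ge2b}\frac{\lambda(e)}{S_i}\le\nabla_eF_i+9\,\#\{\sigma:(e,\sigma)\text{ unstable}\}+\#\{\sigma:i\text{ is }\sigma\text{-uncovered}\}.$$

Summing and using the three steps proves the lemma. □

**Proposition 1** *For every digraph without parallel edges, all generic positive lengths and $0<p\le1$, we have $\mathbb E|\alpha(\omega_p)|=O(np^{1/9})$.*

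*Proof* Put $\eta=p^{1/9}$. The case $p>1/2$ is trivial. If $n\le\eta^{-8}$, then $\mathbb E|\alpha|\le pn^2\le\eta n$. In the remaining case set

$$b=\lceil\eta^{-6}\rceil,\qquad r=\lceil26b/\eta\rceil,\qquad L=r+b,\qquad k=L/\eta.$$

Then $b=O(\eta n)$ and $pk=O(\eta)$. Write $\alpha=(v_0,\dots,v_h)$ and $e_j=(v_{j-1},v_j)$, and call the numbers $z_j=\delta(v_j)$ *positions*.

*Step 1: sparse edges.* An interval is *sparse* if it contains fewer positions than $\eta$ times its total number of forward and backward points. The edge $e_j$ is *sparse* if $z_{j-1}$ or $z_j$ lies in a sparse interval.

Take a minimal family of sparse intervals covering all such positions. It covers no real number more than twice, and there are at most $2n$ points. So there are at most $4\eta n$ such positions and at most $8\eta n$ sparse edges.

*Step 2: calm edges.* Call $e_j$ *left-calm* if $25b\le j\le h-2b$ and

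$$z_{j-b}-z_{j-25b}\ge2(z_{j+2b}-z_{j-b}).\tag{7}$$

Call it *right-calm* if it is left-calm after reversal.

Cut $\alpha$ into pieces of $25b$ edges, and discard the remainder and the first and last pieces. Split each remaining piece into five parts of $5b$ edges. At least two parts lie on one side of the shortest part. The middle $b$ edges of the shortest part are therefore all left-calm or all right-calm. So at least $h/25-3b$ edges are calm, and by reversal it suffices to bound the number of left-calm edges.

*Step 3: deadlines.* By Lemma 3, on average $O(\eta n)$ edges have $B\le k$. It remains to count the left-calm edges $e_j$ that are not sparse and have $B(e_j)>k$. Use the deadlines

$$T_i=t_i+\tfrac12(t_i-t_{i-r})\quad(i>r),\qquad T_i=t_i\quad(i\le r).$$

Take such an edge and put $\Delta=\Delta(e_j)$. The interval $[z_{j-1}-\Delta,z_j]$ contains more than $k$ points, hence more than $L$ positions. Thus $j\ge L$ and $z_{j-1}-z_{j-L}\le\Delta$. By (7), also $z_j-z_{j-1}\le z_{j-1}-z_{j-L}$, so

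$$z_j-z_{j-L}\le2\Delta.\tag{8}$$

The rank of $v_j$ exceeds $L$, so $e_j$ lies in a block $i>r$. Ranks increase along $\alpha$, which gives

$$z_{j-b}\le t_i<z_j,\qquad z_{j-L}\le t_{i-r}.$$

The interval $[t_{i-r},z_j]$ contains more than $r$ points, hence at least $26b$ positions. Therefore $t_{i-r}\le z_{j-25b}$. Combining these inequalities with (7) and (8), we obtain

$$z_{j+2b}\le T_i<z_j+\Delta.$$

The left inequality gives $S_i\ge2b$. So $[z_j,T_i]$ contains at least $S_i-b\ge S_i/2$ forward points, and hence at least $\eta S_i/2$ positions. By (1) and the right inequality, all the corresponding vertices have distance greater than $T_i$ in $\omega-e_j$. Thus $\lambda(e_j)/S_i\ge\eta/2$.

By Lemma 4, the expected number of these edges is $O(nb^{-1/3}/\eta)=O(\eta n)$. Together with Steps 1 and 2 this gives $\mathbb Eh=O(\eta n+b)=O(\eta n)$. □

### 3.3 Rare edges on the shortest path

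Now the probabilities are arbitrary. Fix $q\le1/2$ and call an edge *rare* if $q/2<p_e\le q$. For a rare edge $e=(u,v)\in\alpha$, let $\rho(e)$ be the number of rare edges of $E$ with head $v$ and arrival time at most $\delta(v)$.

Fix an integer $k$ with $(\log n)/\sqrt q\le k<n$. For each vertex, *mark* the $8k$ rare edges entering it that have the smallest finite arrival times. If there are fewer, mark them all. For a sufficiently large absolute constant $C$, put

$$M=8k^2,\qquad J=\lceil8\log n\rceil,\qquad\beta=Ck\sqrt q\log n,\qquad R=\lceil2\beta J\rceil.$$

**Definition 4** A subpath of $\alpha$ from $a$ to $a'$, of length $\ell$, is *exceptional* if both of the following hold:

1. It contains $R$ rare edges with $\rho(e)\le8k$ and $\Delta(e)>2\ell$.
2. At most $M$ marked edges have arrival times in $(\delta(a),\delta(a')]$.

**Lemma 5** *An exceptional subpath exists with probability $O(n^{-3})$.*

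*Proof* Let $Y$ be the integer power of two with $\ell\le Y<2\ell$. It lies between $f(e)$ and $2nf(e)$ for some edge $e$, so it belongs to a fixed set of $O(n^3)$ numbers. Fix $Y$, the vertex $a'$ and the rank of $a$. It suffices to bound the probability for this choice by $2n^{-8}$.

Condition on Dijkstra's search up to the moment when $a$ is reached. Let $W_0$ consist of $a$ and the unreached vertices. No edge inside $W_0$ has been inspected. The conditioning determines the numbers

$$\kappa(w)=\max\{0,\ 8k-\#\{\text{rare edges with head }w\text{ and arrival time}\le\delta(a)\}\}.$$

*Step 1: states.* A *state* is a triple $s=(W,v,r)$ with $v\in W\subseteq W_0$ and $r\ge0$. Let $\mathcal A_s$ be the event that the induced subnetwork $\omega[W]$ has a path from $v$ to $a'$ of length at most $r$.

The *local search* of $s$ is Dijkstra's search from $v$ inside $W$, limited to local arrival times at most $r$. It selects an inspected rare edge with head $w$ if it has previously selected fewer than $\kappa(w)$ edges with head $w$ and fewer than $M$ edges in total.

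The corresponding sum $Z$ is at most $M$. Its increments are bounded by 1, and its total conditional variance is at most $Mq$. Freedman's inequality [14] gives

$$\Pr[Z\ge z]\le\exp\Big(-\frac{z^2}{2(z+Mq)}\Big).$$

Put $\varepsilon=1/(Jn^J)$. Since $k\sqrt q\ge\log n$, a large enough $C$ ensures $\Pr[Z\ge\beta/2]\le\varepsilon/(2M)$. By (5), the expected number of present selected edges whose deletion destroys $\mathcal A_s$ is at most

$$2\,\mathbb E[Z\mathbf 1_{\mathcal A_s}]\le\beta\Pr[\mathcal A_s]+\varepsilon.\tag{9}$$

*Step 2: chains.* Let $e=(u,w)$ be a present selected edge with local arrival time $\tau$. Let $X$ be the set of vertices within distance $r$ from $v$ in $\omega[W]-e$. Call $e$ a *cut* of $s$ if $w,a'\notin X$. Its *successor* is the state $s'=(W\setminus X,w,r-\tau)$.

The event that $e$ is a cut with a specified successor depends only on edges with tails in $X$. Indeed, these edges determine $X$, and they determine the search up to and including the inspection of $e$. This event is therefore independent of $\omega[W\setminus X]$.

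If $\mathcal A_{s'}$ occurs, then $\mathcal A_s$ occurs and deleting $e$ destroys it. Hence (9) gives

$$\mathbb E\sum_{\text{cuts of }s}\Pr[\mathcal A_{s'}]\le\beta\Pr[\mathcal A_s]+\varepsilon.\tag{10}$$

A *chain* is a sequence of edges in which the first is a cut of $(W_0,a,Y)$ and each later one is a cut of the preceding successor. It is *successful* if the event of its final state occurs. Let $c_j$ be the expected number of successful chains of $j$ edges.

Being a chain with a specified final state is independent of the edges inside that state. Cuts are tree edges of a local search, so there are at most $n^j$ chains of $j$ edges. Therefore (10) gives $c_{j+1}\le\beta c_j+\varepsilon n^j$. Since $c_0\le1$ and $\beta\ge1$, we get $c_J\le2\beta^J$.

*Step 3: an exceptional subpath gives many chains.* We show that any $J$ of its $R$ edges, in path order, form a successful chain. We maintain the following properties of the current state $(W,v,r)$:

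- $v$ lies on the subpath;
- $W$ contains the part of the subpath from $v$ to $a'$;
- $r=\delta(a)+Y-\delta(v)$.

They hold initially, and they imply the event of the state.

Let $e=(u,w)$ be the next chosen edge. The part of $\alpha$ from $v$ to $w$ is the shortest path between them in $\omega[W]$. So the local search inspects $e$ at local time $\delta(w)-\delta(v)$. Every edge inspected up to that moment has its original arrival time in $(\delta(a),\delta(w)]$. Since $\rho(e)\le8k$, fewer than $\kappa(w)$ rare edges with head $w$ precede $e$.

Consider $e$ together with the previously selected edges. For any $w'$, the number of them with head $w'$ is at most $\kappa(w')$. It is also at most the number of rare edges that enter $w'$ with arrival time in $(\delta(a),\delta(w)]$. The smaller of these two bounds equals the number of marked edges that enter $w'$ with arrival time in that interval. Summing over $w'$ gives at most $M$ edges, so $e$ is selected.

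Suppose that a vertex $z$ between $w$ and $a'$ on $\alpha$, endpoints included, belongs to $X$. Then

$$\delta_{\omega-e}(z)\le\delta(v)+r=\delta(a)+Y<\delta(z)+\Delta(e),$$

contrary to (1). Hence $e$ is a cut, and its successor has the three properties.

By Markov's inequality, the probability under consideration is at most

$$2\beta^J\Big/\binom RJ\le2(\beta J/R)^J\le2n^{-8}.\qquad\square$$

**Proposition 2** *Consider a digraph without parallel edges, generic positive lengths, arbitrary probabilities $p_e$, and $0<q\le1$. The expected number of edges of $\alpha$ with $q/2<p_e\le q$ is $O(n\sqrt q\log^3n)$.*

*Proof* The case $q>1/2$ is trivial, so let $q\le1/2$.

*Step 1: comparing $\rho$ with $A$.* Fix $\omega$, and suppose that $s$ rare improving edges have head $v$. Let $e$ be one of them. An edge $(u',v)$ counted by $\rho(e)$ in $\omega+e$ has $\delta_{\omega+e}(u')<\delta_{\omega+e}(v)$. So the distance of $u'$ is the same in $\omega$, and $(u',v)$ is improving for $\omega$. Thus $\rho(e)\le s$.

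By Lemma 3, at most $s/4$ of these $s$ edges have $A(e)\le s/4$. Hence at least three quarters of all rare improving edges satisfy $\rho(e)\le4A(e)$. At least half satisfy both this inequality and its reversed version.

The factors $p_e/(1-p_e)$ of rare edges differ by a factor of at most 3. At the cost of a factor 6 in expectation, we may therefore count only the rare edges of $\alpha$ that satisfy both inequalities. By reversal it suffices to count those with $A(e)\le B(e)$ and $\rho(e)\le4A(e)$.

Put $k_0=\lceil(\log n)/\sqrt q\rceil$. By Lemma 3, the edges with $A(e)\le k_0$ contribute $O(n\sqrt q\log n)$. Each remaining edge has $k<A(e)\le2k$ for one of the $O(\log n)$ numbers $k=2^ik_0<n$. It is then *$k$-wide*, meaning that it is rare and

$$A(e)>k,\qquad B(e)>k,\qquad\rho(e)\le8k.$$

*Step 2: counting wide edges.* Suppose that $\alpha$ has at least $35Rn/k$ edges that are $k$-wide. Form at least $6n/k$ disjoint groups of $5R$ consecutive $k$-wide edges. Each group spans the interval from the distance of its first tail to the distance of its last head. No real number lies in more than two of these intervals.

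Give weight 1 to each forward and backward point, and weight $1/(8k)$ to the arrival time of each marked edge. The total weight is at most $3n$, so some group has an interval $I$ of weight at most $k$. In particular, $I$ contains at most $M$ marked arrival times.

Every edge $e=(u,v)$ of this group has $A(e),B(e)>k$. So $\delta(v)+\Delta(e)$ lies to the right of $I$, and $\delta(u)-\Delta(e)$ lies to the left of $I$.

Split the group into five consecutive subgroups of $R$ edges. Among the five subpaths that they span, take the shortest, of length $\ell$. Two of the others lie on the same side of it, so its $R$ wide edges have $\Delta(e)>2\ell$. This subpath is exceptional.

By Lemma 5, the expected number of $k$-wide edges is at most $35Rn/k+O(n^{-2})$. This is $O(n\sqrt q\log^2n)$, because $k<n$ implies $n\sqrt q\ge1$. Summing over $k$ completes the proof. □

### 3.4 Expected number of classes

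**Theorem 1** *In every directed network without parallel edges, with arbitrary positive lengths and i.i.d. capacities, $\mathbb EK=O(n)$.*

*Proof* By Lemma 1 and the remark after it, we may assume generic lengths. Then (2) and Proposition 1 give

$$\mathbb EK\le O(n)\int_0^1p^{-8/9}\,dp=O(n).\qquad\square$$

The assumption on parallel edges is necessary. Replace each edge of a path on $n$ vertices by $n$ parallel edges with generic lengths. For $p\ge2\ln n/n$, with high probability $|\alpha|=n-1$. So (2) gives $\mathbb EK=\Omega(n\log n)$ for continuous capacities.

**Example 1** For every $n\ge2$ and every continuous common distribution of the capacities, there is a network with $\mathbb EK\ge(n-1)/3$.

Take all edges $(i,j)$ with $i<j$, and put $f(i,j)=(j-i)n^{2(n-i)}$. On any path, the part after an edge with tail $i$ has length less than $n^{2(n-i)}$. Hence the $(1,n)$-paths are ordered by length in the lexicographic order of their vertex sequences.

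Fix $j\ge2$. With probability at least $p^2$, the subnetwork $\omega_p$ contains $(1,n)$ and, if $j<n$, also $(j,n)$. In that case some edge $e$ with head $j$ satisfies $e\in\alpha(\omega_p+e)$. If $j$ lies on $\alpha$, take the edge of $\alpha$ entering it. Otherwise take $(i,j)$, where $i$ is the last vertex of $\alpha$ smaller than $j$. Now (2) gives $\mathbb EK\ge(n-1)\int_0^1p^2\,dp=(n-1)/3$.

**Theorem 2** *In every directed network without parallel edges, with arbitrary positive lengths and $\phi$-perturbed capacities,*

$$\mathbb EK=O\big(m^{1/3}(n\phi)^{2/3}\log^2n\big)=O\big(n^{4/3}\phi^{2/3}\log^2n\big).$$

*Proof* Assume generic lengths and $m\ge1$. Put $p_e(c)=\Pr[g(e)>c]$ and fix $q_0>0$. The variable $p_e(g(e))$ is uniform on $[0,1]$, so the terms of (3) with $p_e(c)\le q_0$ contribute at most $mq_0$.

For each $c$, group the other edges by the number $q=2^{-i}>q_0$ with $q/2<p_e(c)\le q$. By (4) and Proposition 2, one group contributes at most $\phi\,(2/q)\,O(n\sqrt q\log^3n)$ to the integrand. Summing over $q$ gives

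$$\mathbb EK\le mq_0+O\big(\phi n\,q_0^{-1/2}\log^3n\big).$$

Take $q_0=(\phi n\log^3n/m)^{2/3}$. □

**Example 2** For all sufficiently large $n$ and $3\le\phi\le n$, there is a network with $\phi$-perturbed capacities and $\mathbb EK=\Omega(n^{4/3}\phi^{2/3}/\log n)$.

Put $d=\lceil4(n/\phi)^{1/3}\sqrt{\ln n}\rceil$ and $q=2\ln n/d^2\le1/8$. Choose a prime $r\in[n/(8d),n/(4d)]$.

For each $h\in\mathbb Z_r$ create $d$ *entrances* and $d$ *exits*. For $h\ne0$, add a central vertex, with edges from the entrances to it and from it to the exits. For $h=0$, add edges from vertex $1$ to the exits and from the entrances to vertex $n$. All these edges have length 1 and capacity uniform on $[2/3,1]$. We have used at most $n$ vertices, and any others stay isolated.

For $1\le i<r$ and $h\in\mathbb Z_r$, the *bundle* $(i,h)$ consists of all $d^2$ edges from the exits of $h$ to the entrances of $h+i$. Give them distinct lengths in $[L_i,2L_i]$, where $L_i=(5r)^{r-i}$.

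Divide $[1/3,2/3]$ into equal intervals $I_1,I_1',\dots,I_{r-1},I_{r-1}'$, listed from the top. The capacity of an edge in bundle $(i,h)$ is uniform on $I_i$ with probability $q$, uniform on $I_i'$ with probability $q$, and uniform on $[0,1/3]$ otherwise. All densities are at most $\max\{3,6rq\}\le\phi$.

With probability at least $1-r^2e^{-qd^2}\ge15/16$, every bundle $(i,h)$ has an edge with capacity in $I_i$. Assume this, and consider a capacity threshold in $I_i'$. No bundle with first index greater than $i$ has an available edge.

There is a path through $0,i,2i,\dots,ri=0$ of length at most $4rL_i$. It is shorter than any single edge of a bundle with first index less than $i$. Since $r$ is prime, the shortest path therefore uses all $r$ bundles $(i,h)$, and it takes the shortest available edge in each.

In bundle $(i,h)$, consider the shortest of the edges with capacity in $I_i\cup I_i'$. Given that it exists, its capacity lies in $I_i'$ with probability $1/2$. If this happens and the event above holds, its insertion decreases $D$. So each bundle yields such an insertion with probability at least $15/32-1/16>1/3$. By Lemma 1,

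$$\mathbb EK\ge r(r-1)/3=\Omega(n^2/d^2)=\Omega\big(n^{4/3}\phi^{2/3}/\log n\big).$$

The algorithm of [1] takes $O((K+1)(n\log n+m))$ time, so the two theorems also bound its expected running time.

**Corollary 1** *Under the assumptions of Theorem 1, the algorithm of [1] finds the complete description of the Pareto front in expected time $O(n(n\log n+m))$. Under the assumptions of Theorem 2, its expected time is $O(n^{4/3}\phi^{2/3}(n\log n+m)\log^2n)$.*

## 4 Conclusion

For directed networks without parallel edges, the largest expected number of classes of Pareto optimal paths is $\Theta(n)$ when the capacities are i.i.d. For $\phi$-perturbed capacities with $3\le\phi\le n$, it is $n^{4/3}\phi^{2/3}$ up to logarithmic factors. When different paths have different lengths, each class is a single path, and the upper bounds apply to the complete front itself.

The logarithmic gap between Theorem 2 and Example 2 remains open. Example 2 shows that the exponent $1/2$ in Proposition 2 cannot be increased. The exponent $1/9$ in Proposition 1 has not been optimized, since Theorem 1 needs only a positive exponent with no logarithmic factor.
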